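# Case-deletion importance sampling from randomly reweighted fits: Moment bounds and central limit theorems for log-concave models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Importance sampling from the full posterior can have infinite variance when cases are deleted, and there are $\binom nm$ groups of $m$ cases to examine. We study a remedy for models with $k$ parameters, a log-concave prior and smooth log-concave likelihood terms. The model is refitted with random case weights that drop some cases and upweight others. A group is called $\kappa$-admissible if its case-deleted posterior is proper and all but $\kappa k$ retained cases satisfy a local curvature condition. In a canonical generalized linear model, the condition bounds squared Pearson residuals by $\kappa$. For every such group of $m\le k$ cases, one random fit has expected relative effective sample size at least $(C\psi\kappa k/m)^{-m}$. Here $C$ is a large absolute constant, and $\psi$ is bounded for generalized linear models and is $O(\sqrt{\log k})$ in general. No condition is placed on leverages, and $n$ enters only through $\kappa$. With independent draws from a collection of such fits, we obtain central limit theorems and finite-sample error bounds for all admissible groups at once. A logistic regression example shows that, for $m\le k/3$, $\kappa\ge63$ and $n\ge\kappa k$, no choice of sampling density improves the order $(\kappa k/m)^m$ by more than a factor exponential in $m$.

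## 1. Introduction

A Bayesian influence analysis compares the full posterior with the posteriors obtained by omitting groups of cases. Groups matter because similar cases mask one another. There are usually too many groups to fit one at a time, so the standard practice is to reweight a single sample from the full posterior.

The dependability of this practice was studied in [16] for single cases, and by Epifani, MacEachern and Peruggia [3] for groups. The authors of [3] determine how many moments the weights have in linear, Michaelis-Menten and logistic models. In the linear model their conditions involve leverage, sample size and residuals. When the second moment is infinite, they recommend a transformed sample as in [10], a mixture, or a separate fit. This leaves the question of cost. If all groups of $m$ cases are to be examined, what should be sampled, and how much simulation is needed? Finiteness of a variance does not answer the question, since a finite variance can be arbitrarily large.

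Later work provides diagnostics and repairs. The weights are smoothed and their tail index is estimated in [22], and the draws are adaptively transformed in [14]. The closest work is [20], where sampling from a mixture of the $n$ leave-one-out posteriors is shown to give finite asymptotic variances. A balanced version of that mixture is proposed in [21]. A mixture bounds the weights for each component by the reciprocal of its mixing probability. Applied to all groups of size $m$, this guarantee is no better than $\binom nm$ for some group.

In this article we show that, in log-concave models, the cost is governed by the number of parameters and by the residuals of the retained cases. For $m\le k$, the count $\binom nm$ is replaced by

$$
(C\psi\kappa k/m)^m ,
$$

where $\kappa$ is the residual bound of Definition 2.2 and $\psi$ is the isoperimetric constant in (2.2). The deleted cases may be arbitrarily outlying, and any case may have arbitrarily high leverage. The sampling densities are posteriors with random case weights, so the importance weights are explicit and no normalizing constants are needed. The result covers every moment $r\ge2$, with $C$ depending on $r$. For generalized linear models, its order is optimal in the range given in Theorem 4.1. Our numerical constants are far too large to guide the tuning of a simulation.

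Several ingredients come from elsewhere. Random case weights are familiar from the bootstrap [11, 13], and fits to random subsets are reused to estimate influence in [4]. Reaching every small set through a random sample that happens to omit it is the method of [2]. What has to be proved here is that the *other* random deletions do little harm. They involve a fixed fraction of the data, and any one of them may make the posterior improper.

Section 2 gives the notation and two lemmas on single cases. Section 3 contains the main bound and Section 4 the lower bound. Section 5 derives central limit theorems and applies the results to linear and logistic regression. Section 6 concludes. All proofs are in the appendix.

## 2. Notation and preliminary results

The parameter $s$ ranges over an open convex set $S\subseteq\mathbb R^k$. The following assumptions hold throughout.

1. The prior $\pi$ is positive and log-concave on $S$. It may be improper.
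2. The likelihood is $\prod_{j=1}^nL_j$, where each $\ell_j=-\log L_j$ is convex and continuously differentiable on $S$.
3. Each $\ell_j$ depends on $s$ through at most $d$ linear combinations.

The third assumption always holds with $d=k$. In a generalized linear model, $d=1$.

For a vector of nonnegative case weights $u$, let

$$
q_u=\pi\prod_{j=1}^nL_j^{u_j},\qquad Z(u)=\int_Sq_u(s)\,ds .
$$

If $Z(u)<\infty$, we call $p_u=q_u/Z(u)$ a *fit* and write $E_u$ for its expectation. The case-deleted posterior $p_{\setminus\mathcal I}$ has weights $0$ on $\mathcal I$ and $1$ elsewhere, and $q_{\setminus\mathcal I}$ is its kernel. We consider only groups for which it is proper.

For a sampling density $f$ and $r\ge2$, define

$$
\operatorname{eff}_r(\mathcal I,f)=\Big\{\int_S p_{\setminus\mathcal I}^{\,r}\,f^{1-r}\,ds\Big\}^{-1}\in[0,1]. \tag{2.1}
$$

This is the reciprocal of the $r$th moment of the normalized weight $w^*=p_{\setminus\mathcal I}/f$. It is nonincreasing in $r$, and $\operatorname{eff}_2$ is the relative effective sample size. We set $\operatorname{eff}_r(\mathcal I,p_u)=0$ when $Z(u)=\infty$.

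**Definition 2.1.** Let $\kappa\ge1$. Case $j$ is *$\kappa$-regular at $s_0$* if $\exp(-\ell_j/\kappa)$ is concave on $\{s:\ell_j(s)\le\ell_j(s_0)+3\}$.

For twice differentiable $\ell_j$, this says that $\nabla\ell_j\nabla\ell_j^T\preceq\kappa\nabla^2\ell_j$ on that set. In a generalized linear model with canonical link, it says that the squared Pearson residual is at most $\kappa$ there. Rescaling the covariates has no bearing on the condition.

A *central point* for $\mathcal I$ is any $s_{\mathcal I}$ with $p_{\setminus\mathcal I}(s_{\mathcal I})\ge e^{-k}\sup p_{\setminus\mathcal I}$. A mode is central, and so is the mean (Lemma A.1).

**Definition 2.2.** The group $\mathcal I$ is *$\kappa$-admissible* if $p_{\setminus\mathcal I}$ is proper and, at some central point, at most $\kappa k$ of the retained cases fail to be $\kappa$-regular.

Admissibility is preserved when $\kappa$ increases. Every group with a proper posterior is admissible for $\kappa=\max(1,n/k)$.

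We use one deep result about log-concave distributions. Let $\psi\ge1$ be a number such that

$$
E|f-\operatorname{med}f|\le\psi\,E\|\Sigma^{1/2}\nabla f\| \tag{2.2}
$$

for every log-concave density in dimension at most $d$, with covariance $\Sigma$, and every bounded $f$ that is locally Lipschitz on the interior of the support. This is the functional form of the isoperimetric inequality of [7]. By [8], one can take $\psi\le C\sqrt{\log(2d)}$ for an absolute constant $C$. In particular, $\psi$ is an absolute constant when $d=1$.

For independent $s,s'\sim p_u$, define the *leverage* of case $j$ by

$$
h_j(u)=\tfrac12E\big[(s-s')^T\{\nabla\ell_j(s)-\nabla\ell_j(s')\}\big]\ge0 .
$$

In canonical exponential families this is the Bayesian hat value of [17]. The first lemma is the analog of the trace identity for the hat matrix.

**Lemma 2.1.** *If $Z(u)<\infty$, then $\sum_{j:u_j>0}u_jh_j(u)\le k$.*

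For $\rho>0$, put

$$
Q_j(u,\rho)=E_u(L_j^{-1})\,\{E_u(L_j^\rho)\}^{1/\rho}\in[1,\infty].
$$

This quantity is nondecreasing in $\rho$. When $u_j=1$ and $\rho=1$, it is the ratio of the posterior predictive ordinate of case $j$ to its conditional predictive ordinate. The second lemma controls it by leverage times residual, in a form that allows $Q_j=\infty$.

**Lemma 2.2.** *Let $Z(u)<\infty$, $u_j=1$, $\rho\ge1$ and $\kappa\ge1$. Suppose that $\exp(-\ell_j/\kappa)$ is concave on $\{\ell_j\le c+1\}$ for some median $c$ of $\ell_j$ under $p_u$. Then*

$$
1-1/Q_j(u,\rho)\le12800\,\rho^2\psi\kappa\,h_j(u).
$$

## 3. Log-concave Bayesian models

Fix $r\ge2$, numbers $\kappa_1,\dots,\kappa_n\ge1$ and a rate $0<t\le1/(40r^2)$. Draw independent case weights

$$
U_j=\begin{cases}0&\text{with probability }t/\kappa_j,\\ r/(r-1)&\text{with probability }(r-1)t/\kappa_j,\\ 1&\text{otherwise.}\end{cases} \tag{3.1}
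$$

Each weight has mean one. For $r=2$, a case is as likely to be doubled as to be dropped. The same distribution of weights serves all groups. Write $C_0=10^5$.

**Theorem 3.1.** *Assume 1.–3. Let $p_{\setminus\mathcal I}$ be proper, with central point $s_{\mathcal I}$. Let $b_{\mathcal I}$ be the sum of $1/\kappa_j$ over the retained cases $j$ that are not $\kappa_j$-regular at $s_{\mathcal I}$. Then*

$$
E\big[\operatorname{eff}_r(\mathcal I,p_U)\,\big|\,U_i=0\text{ for all }i\in\mathcal I\big]\ge\exp\{-C_0r^4t(\psi k+b_{\mathcal I})\}. \tag{3.2}
$$

*Consequently,*

$$
E[\operatorname{eff}_r(\mathcal I,p_U)]\ge\exp\{-C_0r^4t(\psi k+b_{\mathcal I})\}\prod_{i\in\mathcal I}\frac t{\kappa_i}. \tag{3.3}
$$

Raising $t$ makes it more likely that $\mathcal I$ is dropped, but also disturbs the remaining cases more. The first corollary balances these effects. Set

$$
t_r=\frac{\min(m/k,1)}{2C_0r^4\psi},\qquad \Lambda_r=\{6C_0r^4\psi\kappa\max(k/m,1)\}^m. \tag{3.4}
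$$

**Corollary 3.1.** *Assume 1.–3. Take $\kappa_j=\kappa$ for all $j$ and $t=t_r$. Every $\kappa$-admissible group of at most $m$ cases satisfies*

$$
E[\operatorname{eff}_r(\mathcal I,p_U)]\ge1/\Lambda_r .
$$

*For $r=2$, the single density $\bar p=E[\,p_U\mid Z(U)<\infty]$ satisfies $\int p_{\setminus\mathcal I}^2/\bar p\le\Lambda_2$ for all these groups.*

The second corollary bounds the number of materially different answers that case deletion can produce.

**Corollary 3.2.** *Assume 1.–3. and let $0<\eta<1$. Consider a family of $\kappa$-admissible groups of at most $m$ cases whose posteriors are pairwise more than $\eta$ apart in total variation. The family has at most $(C\psi\kappa k/\eta^2)^m$ members, where $C$ is an absolute constant.*

*Remark* 3.1. The value of $\kappa$ need not be known. If we first draw $\kappa=2^i$ with probability $1/\{(i+1)(i+2)\}$, $i\ge0$, each group receives the efficiency bound of Corollary 3.1 for its own $\kappa$, up to a factor of order $2^m\log^2(2\kappa)$. Unequal $\kappa_j$ are useful when some cases are known to fit poorly. A large $\kappa_j$ enters the product in (3.3) only for groups that contain $j$.

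## 4. A lower bound for logistic regression

The weights (3.1) use almost no information about the data. Nevertheless, a sampling density tailored to the data cannot achieve a better order in the worst case.

**Theorem 4.1.** *Let $1\le m\le k/3$, $\kappa\ge63$ and $n\ge\kappa k$. There is a logistic regression with an offset, $n$ cases, $k$ coefficients and a proper log-concave prior, together with a family $\mathcal G$ of $\kappa$-admissible groups of size $m$, such that*

$$
|\mathcal G|\ge\Big(\frac{\kappa k}{630\,m}\Big)^m\qquad\text{and}\qquad\sum_{\mathcal I\in\mathcal G}\operatorname{eff}_2(\mathcal I,f)\le3\quad\text{for every density }f .
$$

*Hence, for any random density $f$ and any $r\ge2$, some $\mathcal I\in\mathcal G$ has $E[\operatorname{eff}_r(\mathcal I,f)]\le3\{630\,m/(\kappa k)\}^m$.*

In this range, for $d=1$ and fixed $r$, the best efficiency that can be guaranteed to all admissible groups is therefore $(\kappa k/m)^{-m}$, up to a factor exponential in $m$. In particular, the dependence on residuals cannot be removed.

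## 5. Central limit theorems

The density $\bar p$ involves unknown normalizing constants, but the estimators of this section do not. Take $r=3$ and $\kappa_j=\kappa$, and draw $N$ independent weight vectors $U^{(1)},\dots,U^{(N)}$. Discard those that give an improper posterior. None do if the prior is proper and the $L_j$ are bounded. From each remaining fit $a$, take $B$ independent draws $z_{a1},\dots,z_{aB}$. The total number of draws is at most $M=NB$.

For a group $\mathcal I$ and a function $g$, put $w_{ab}=q_{\setminus\mathcal I}(z_{ab})/q_{U^{(a)}}(z_{ab})$ and

$$
\hat g_a=\frac{\sum_bw_{ab}\,g(z_{ab})}{\sum_bw_{ab}},\qquad \hat e_a=\frac{(B^{-1}\sum_bw_{ab})^3}{B^{-1}\sum_bw_{ab}^3}.
$$

Combine the fits by

$$
\hat g=\sum_a\hat c_a\hat g_a\Big/\sum_a\hat c_a,\qquad\hat c_a=\{\hat e_a-1/(4\Lambda_3)\}_+ ,
$$

with $\hat g=0$ if the denominator vanishes. Let $\mu$ be the mean of $g$ under $p_{\setminus\mathcal I}$, and let $\omega^4$ be its fourth central moment.

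**Theorem 5.1.** *Assume 1.–3. Let $0<\alpha<1$, $t=t_3$ and $N\ge8\Lambda_3\log\{(n+1)^m/\alpha\}$. With probability at least $1-\alpha$, the weight vectors have the following property. For every $\kappa$-admissible group of at most $m$ cases and every $g$ with $\omega<\infty$, as $B\to\infty$,*

$$
\sqrt M\,(\hat g-\mu)\ \Rightarrow\ N(0,\sigma^2)\qquad\text{with}\qquad\sigma^2\le4\Lambda_3\,\omega^2 .
$$

For given $\kappa$, the number of fits grows logarithmically with $n$, and the bound on the variance per draw does not grow at all. A smaller rate $t$ gives a finite-sample guarantee that does not rely on estimating moments of the weights.

**Theorem 5.2.** *Assume 1.–3. Let $0<\alpha,\epsilon<1$, and take*

$$
t=\frac1{2592\,C_0\psi k},\qquad N\ge8(\kappa/t)^m\log\{(n+1)^m/\alpha\},\qquad B\ge64/\epsilon^2 .
$$

*For each $\kappa$-admissible group of at most $m$ cases, fix a function $g$ with $\omega<\infty$. Let $\tilde g$ be a median of the $\hat g_a$ over the fits that drop the whole group. With probability at least $1-\alpha$, all these medians are defined and satisfy $|\tilde g-\mu|\le\epsilon\omega$.*

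### 5.1. Examples

**Example 5.1.** Consider the linear model $y_j\sim N(x_j^T\theta,\sigma^2)$ with $k-1$ regression coefficients and the prior $1/\sigma^2$. By Theorem 3.1(ii) of [3], the full posterior has $\operatorname{eff}_2=0$ for a group whose block of the hat matrix has an eigenvalue above $1/2$.

Fix $m\le k$ with $n>m+k$, and use the parametrization $\tau=1/\sigma$, $\gamma=\theta/\sigma$ of [12]. For groups of exactly $m$ cases,

$$
p_{\setminus\mathcal I}(\gamma,\tau)\propto\tau^{n-m-k}\prod_{j\notin\mathcal I}\exp\{-(\tau y_j-x_j^T\gamma)^2/2\}.
$$

Treat the power of $\tau$ as the prior, so that only the exponential factors are reweighted. Assumptions 1.–3. then hold with $d=1$. Let $e_j$ be the least squares residuals after deletion, and put

$$
\zeta_j^2=(n-m-k)\,e_j^2\Big/\sum_{i\notin\mathcal I}e_i^2 .
$$

At the mode, $\ell_j=\zeta_j^2/2$, so case $j$ is $(\zeta_j^2+6)$-regular.

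Since $\sum\zeta_j^2\le n$, at most $\sqrt{nk}$ retained cases have $\zeta_j^2>\sqrt{n/k}$. Every group with a proper posterior is therefore admissible for $\kappa=6+\sqrt{n/k}$. Thus, for *every* data set,

$$
\Lambda_3\le(C\sqrt{nk}/m)^m .
$$

The exponent of $n$ is half of that in $\binom nm$.

If the responses do follow the normal model, the direction of the residual vector is uniform on a sphere in a space of dimension $n-m-k+1$. The bound on spherical caps [1, Lemma 2.2] gives $P(\zeta_j^2>x)\le2e^{-x/2}$. With probability at least $1-\alpha$, all groups with proper posteriors are then admissible for $\kappa=6+2\log(2n^{m+1}/\alpha)$. This gives $\Lambda_3\le\{Ck\log(n/\alpha)\}^m$ for every design matrix.

**Example 5.2.** Consider a discrete exponential family with canonical link and any log-concave prior. Logistic and Poisson regression have $d=1$, and multinomial logistic regression has $d$ equal to one less than the number of categories. The Hessian of $\ell_j$ is the covariance of the score, which is a sum over the possible responses. Keeping only the term for the observed response gives

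$$
L_j\nabla\ell_j\nabla\ell_j^T\preceq\nabla^2\ell_j .
$$

Hence case $j$ is $\{21/L_j(s_0)\}$-regular at $s_0$.

Suppose that, at the case-deleted mean or mode, all but $21k/p_0$ retained responses have fitted probability at least $p_0$. Then the group is admissible for $\kappa=21/p_0$. In logistic regression with $m\le k$, this gives $\Lambda_3\le\{Ck/(mp_0)\}^m$ for every $n$, however extreme the covariates are.

## 6. Conclusions

The conditions in [3] for the linear model involve leverage, sample size and residuals. When the sampling density is a randomly reweighted fit of a log-concave model, only the residuals of the retained cases and the dimension remain in the bound. Leverage disappears because the leverages sum to at most $k$ under every reweighting. Theorem 4.1 shows that the remaining dependence on residuals and dimension is unavoidable.

Several questions are left open. We have not tried to find constants of practical size, and we do not claim optimality for $m>k/3$. Section 5 assumes independent draws within each fit. Its bounds are relative to $\omega$, so they need not give small relative error for a very small conditional predictive ordinate. Finally, the Michaelis-Menten model and hierarchical models with unknown variance components are generally not log-concave, and they require other arguments.

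# APPENDIX

We use two standard facts. Marginals of log-concave functions are log-concave [18]. A univariate log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ [9, Lemma 5.5]. The next lemma is also well known (see [5] for its last assertion).

**Lemma A.1.** *Let $f$ be a log-concave density on $S$ with mean $\bar s$, and let $V_f=\log(\sup f/f)$. Under $f$, $Ee^{V_f/2}\le2^k$ and $EV_f\le k$. Moreover, $V_f(\bar s)\le k$.*

*Proof.* For $s_0\in S$ and $0<\lambda<1$, convexity gives

$$
(1-\lambda)V_f(s)\ge V_f((1-\lambda)s+\lambda s_0)-\lambda V_f(s_0).
$$

Exponentiate the negatives of both sides, integrate over $s$, and let $V_f(s_0)\to0$. This yields $Ee^{\lambda V_f}\le(1-\lambda)^{-k}$. Take $\lambda=1/2$ for the first claim. For the second, apply Jensen's inequality and let $\lambda\to0$. The third follows from $V_f(\bar s)\le EV_f$. □

### *Proof of Lemma 2.1*

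Put $\ell_0=-\log\pi$ and $u_0=1$, and ignore the cases with $u_j=0$. Each $\ell_j$ has an affine minorant, and $\sum_{j\ge0}u_j\ell_j$ is integrable by Lemma A.1. Hence each $\ell_j$ is integrable.

Let $\bar s$ be the mean of $p_u$. The nonnegative function $\ell_j(s')-\ell_j(s)-(s'-s)^T\nabla\ell_j(s)$ has expectation $h_j(u)$, by symmetry in $s$ and $s'$. Integrating over $s'$ first gives

$$
h_j(u)=E_u[(s-\bar s)^T\nabla\ell_j(s)].
$$

Let $s_\lambda=(1-\lambda)s+\lambda\bar s$. A change of variables shows that $E_u[p_u(s_\lambda)/p_u(s)]\le(1-\lambda)^{-k}$. By Jensen's inequality,

$$
\sum_{j\ge0}u_jE_u[\ell_j(s)-\ell_j(s_\lambda)]\le-k\log(1-\lambda).
$$

The term $j=0$ is at least $\lambda\{E_u\ell_0-\ell_0(\bar s)\}\ge0$. For $j\ge1$, the quotient $\{\ell_j(s)-\ell_j(s_\lambda)\}/\lambda$ increases to $(s-\bar s)^T\nabla\ell_j(s)$ as $\lambda\downarrow0$. Divide by $\lambda$ and use monotone convergence. □

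### *Proof of Lemma 2.2*

We may assume that $\ell_j$ is not constant. Let $P$ be the distribution under $p_u$ of a linearly independent set of at most $d$ linear combinations on which $\ell_j$ depends. After an affine change of variables, $P$ has mean zero and identity covariance. Write $\ell=\ell_j-c$ as a function of these variables. Neither $h=h_j(u)$ nor $Q_j$ changes.

Because $u_j=1$, both $P$ and the measure $d\nu=e^\ell dP$ have log-concave densities. The mass of $\nu$ may be infinite. Put $f=\min(\ell_+,1)^2$ and fix any $v>32\psi\kappa h$. It suffices to show that $1-1/Q_j\le400\rho^2v$. We may therefore assume that $v\le1/(400\rho^2)$.

*Step 1: the gradient of $f$.* Suppose that $\ell(y)\le0<\ell(x)<1$. By convexity, $T=(x-y)^T\nabla\ell(x)$ is positive. Concavity of $e^{-\ell/\kappa}$ on the segment from $y$ to $x$ gives

$$
(x-y)^T\nabla\ell(y)\le e^{\{\ell(y)-\ell(x)\}/\kappa}\,T\le e^{-\ell(x)/\kappa}\,T .
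$$

Hence $(x-y)^T\{\nabla\ell(x)-\nabla\ell(y)\}\ge\ell(x)T/(2\kappa)$.

For fixed $x$ and $y\sim P$, the density of $T$ is at most $1/\|\nabla\ell(x)\|$. Since $P(\ell\le0)\ge1/2$,

$$
E[T;\ \ell(y)\le0]\ge\int_0^\infty\Big(\frac12-\frac z{\|\nabla\ell(x)\|}\Big)_+dz=\frac{\|\nabla\ell(x)\|}8 .
$$

The integrand defining $h$ is symmetric and nonnegative, so $h\ge E[\ell\|\nabla\ell\|;\,0<\ell<1]/(16\kappa)$. That is, $E\|\nabla f\|\le32\kappa h$. Zero is a median of $f$, and (2.2) gives

$$
Ef\le\psi E\|\nabla f\|\le v. \tag{A.1}
$$

*Step 2: the lower tail of $\ell$.* As in [15], we pass from upper to lower deviations by a concavity property of the distribution function. The function $\Phi(z)=P(\ell<z)$ is log-concave. We have $\Phi(0)\le1/2$, and (A.1) gives $\Phi(2\sqrt v)\ge3/4$. Thus, for $z\ge0$,

$$
P(\ell<-z)\le\tfrac12(2/3)^{z/(2\sqrt v)}\le\tfrac12e^{-z/(5\sqrt v)}. \tag{A.2}
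$$

In particular, $E\ell_-\le1/8$.

*Step 3: the upper tail of $\ell$ under $\nu$.* We claim that

$$
\nu(\ell>1)\le22v. \tag{A.3}
$$

Suppose that $0<\xi<\min\{\nu(\ell>1),0.1\}$. The function $z\mapsto\nu(1<\ell<z)$ is finite. It is also continuous, since the positive level sets of $\ell$ are Lebesgue null. Choose $z$ at which it equals $\xi$, and let $K$ be the convex set $\{\ell<z\}$. By (A.1),

$$
\nu(K)\le1+(e-1)E\sqrt f+\xi\le1.2 .
$$

For every event $A$, we have $\nu(A)\ge P(A)-E\ell_-\ge P(A)-1/8$. Hence $\nu(f=0)\ge3/8$. Moreover, for every unit vector $a$, Chebyshev's inequality gives

$$
\nu(K\cap\{|a^Tx|\le2\})\ge3/4-v-1/8\ge0.6 .
$$

Under the log-concave probability $\nu(\cdot\cap K)/\nu(K)$, the density of $a^Tx$ therefore has supremum at least $1/8$. Its standard deviation is at most $8$.

Apply (2.2) to this probability, and let $c'$ be a median of $f$ under it. Since $\nabla f=0$ where $\ell>1$,

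$$
\int_K|f-c'|\,d\nu\le8\psi\int_K\|\nabla f\|\,d\nu\le8e\,\psi E\|\nabla f\|\le22v .
$$

The left side is at least $\frac38|c'|+\xi|1-c'|\ge\xi$. So $\xi\le22v$ for every permitted $\xi$. As $22v<0.1$, (A.3) follows.

*Step 4: conclusion.* Put $G(z)=e^z-1+(e^{-\rho z}-1)/\rho$. The inequality $\log x\le x-1$ gives

$$
1-1/Q_j\le\log Q_j\le EG(\ell).
$$

With $\chi(z)=e^z-1-z$, we have $G(z)=\chi(z)+\chi(-\rho z)/\rho$ and $\chi(z)\le\chi(\rho z)/\rho$. Consequently,

$$
G(z)\le\begin{cases}2\{\cosh(\rho z)-1\}/\rho,&z<0,\\2\rho z^2,&0\le z\le1,\\e^z,&z>1.\end{cases}
$$

By (A.2), the first range contributes at most $25\rho v/(1-25\rho^2v)\le27\rho v$. By (A.1) and (A.3), the other two contribute at most $2\rho v$ and $22v$. The total is at most $51\rho v\le400\rho^2v$. □

Lemma 2.2 needs regularity under the reweighted fit, whereas Theorem 3.1 assumes it only at $s_{\mathcal I}$. The next two lemmas bridge this gap. For a convex function $\ell$, write

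$$
J_\ell(s,s')=\ell(s)+\ell(s')-2\ell\{(s+s')/2\}\ge0 .
$$

**Lemma A.2.** *Let $\kappa\ge1$, and let $e^{-\ell/\kappa}$ be concave on $\{\ell\le c+1\}$. If $\ell(s)\le c$ and $\ell(s')\ge c+1$, then $J_\ell(s,s')\ge1/(5\kappa)$.*

*Proof.* By convexity, $J_\ell$ does not increase when the segment is replaced by a subsegment. We may therefore assume that $\ell(s)=c$ and $\ell(s')=c+1$. Concavity of $e^{-\ell/\kappa}$ at the midpoint gives $J_\ell\ge2\kappa\log\cosh\{1/(2\kappa)\}$. Finally, $\log\cosh x\ge0.4x^2$ on $[0,1/2]$. □

**Lemma A.3.** *In the setting of Theorem 3.1, write $p=p_{\setminus\mathcal I}$ and $\varepsilon_j(u)=1-1/Q_j(u,r-1)$. Let $u$ vanish on $\mathcal I$, with $Z(u)<\infty$. Then*

$$
\sum_{j:u_j=1}\frac{\varepsilon_j(u)}{\kappa_j}\le A+20\,\mathrm{KL}(p\,\|\,p_u),\qquad A=12800\,r^2(\psi k+b_{\mathcal I}).
$$

*Proof.* Since $\varepsilon_j\le1$, the irregular cases contribute at most $b_{\mathcal I}$. Let $\mathcal R$ be the set of regular cases with $u_j=1$, and put $c_j=\ell_j(s_{\mathcal I})$. For $j\in\mathcal R$,

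$$
\varepsilon_j(u)\le12800(r-1)^2\psi\kappa_jh_j(u)+2P_u(\ell_j>c_j+2). \tag{A.4}
$$

Indeed, (A.4) is trivial if the probability exceeds $1/2$. Otherwise $\ell_j$ has a median at most $c_j+2$, and Lemma 2.2 applies.

For any $s,s'\in S$ and $j\in\mathcal R$,

$$
\kappa_j^{-1}\mathbf 1\{\ell_j(s')>c_j+2\}\le5\{J_{\ell_j}(s_{\mathcal I},s)+J_{\ell_j}(s,s')\}.
$$

To see this, apply Lemma A.2 to the first pair if $\ell_j(s)>c_j+1$, and to the second pair otherwise.

Both $V_p$ and $V_{p_u}$ are nonnegative, and each equals $\sum_{\mathcal R}\ell_j$ plus a convex function. Summing over $\mathcal R$ therefore gives

$$
\sum_{j\in\mathcal R}\kappa_j^{-1}\mathbf 1\{\ell_j(s')>c_j+2\}\le5\{V_p(s_{\mathcal I})+V_p(s)+V_{p_u}(s)+V_{p_u}(s')\}.
$$

Average over $s\sim p$ and $s'\sim p_u$. By centrality and Lemma A.1, the first, second and fourth terms in the braces each contribute at most $k$. For the third, the variational inequality for relative entropy gives

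$$
E_pV_{p_u}\le2\,\mathrm{KL}(p\|p_u)+2\log E_ue^{V_{p_u}/2}\le2\,\mathrm{KL}(p\|p_u)+2k\log2 .
$$

Together with (A.4) and Lemma 2.1, this bounds the sum in the statement by

$$
b_{\mathcal I}+12800(r-1)^2\psi k+44k+20\,\mathrm{KL}(p\|p_u).
$$

The first three terms total at most $A$. □

### *Proof of Theorem 3.1*

Condition on $U_i=0$ for $i\in\mathcal I$, and index weight vectors by the retained cases only. Then $p=p_{\setminus\mathcal I}$ corresponds to the vector $\mathbf 1$. Put $\lambda=1/r$, and associate with $u$ the vector

$$
u'=r\mathbf 1-(r-1)u .
$$

The pair $(u_j,u_j')$ takes the values $(1,1)$, $(0,r)$ and $(r/(r-1),0)$. Thus $u'$ is nonnegative, and $q_{u'}$ is also log-concave. This is the reason for the choice of weights in (3.1).

Define

$$
F(u)=\frac{Z(\mathbf 1)}{Z(u)^{1-\lambda}Z(u')^\lambda},
$$

with $F=0$ if the denominator is infinite. Direct substitution shows that $F(u)^r=\operatorname{eff}_r(\mathcal I,p_u)$. If $F(u)>0$, then $p=p_u^{1-\lambda}p_{u'}^\lambda/F(u)$. Taking logarithms and using $1-\lambda\ge\lambda$ gives

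$$
\mathrm{KL}(p\|p_u)+\mathrm{KL}(p\|p_{u'})\le r\log\{1/F(u)\}. \tag{A.5}
$$

Suppose that $u_j=1$ and $F(u)>0$. Changing $u_j$ to $0$, or to $r/(r-1)$, multiplies $F$ by

$$
R_0=(E_uL_j^{-1})^{-(1-\lambda)}(E_{u'}L_j^{r-1})^{-\lambda}
\quad\text{or}\quad
R_1=(E_uL_j^{1/(r-1)})^{-(1-\lambda)}(E_{u'}L_j^{-1})^{-\lambda},
$$

respectively. We claim that

$$
\lambda R_0+(1-\lambda)R_1\ge1-\varepsilon_j(u)-\varepsilon_j(u'). \tag{A.6}
$$

This is trivial if either $\varepsilon_j$ equals one. Otherwise all four expectations are finite, and the arithmetic-geometric mean inequality bounds the left side below by

$$
R_0^\lambda R_1^{1-\lambda}=\big\{Q_j\big(u,\tfrac1{r-1}\big)\,Q_j(u',r-1)\big\}^{-\lambda(1-\lambda)}\ge\{1-\varepsilon_j(u)\}\{1-\varepsilon_j(u')\}.
$$

The last step uses $Q_j\ge1$ and the monotonicity of $Q_j$ in $\rho$. This proves (A.6).

Now let $\phi(t)=EF(U)$. This is a polynomial in $t$, positive on $[0,1/(40r^2)]$, with $\phi(0)=1$. Write $U^{j,x}$ for $U$ with its $j$th entry set to $x$. Differentiating the product distribution, as in Russo's formula [19], gives

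$$
\phi'(t)=\sum_j\frac r{\kappa_j}E\big[\lambda F(U^{j,0})+(1-\lambda)F(U^{j,r/(r-1)})-F(U^{j,1})\big].
$$

The bracket is nonnegative when $F(U^{j,1})=0$, and (A.6) applies otherwise. Also $P(U_j=1)\ge1/2$, and $U_j=1$ exactly when $U'_j=1$. Interpreting terms with $F(U)=0$ as zero, we obtain

$$
\begin{aligned}
\phi'(t)&\ge-2r\,E\Big[F(U)\sum_{j:U_j=1}\frac{\varepsilon_j(U)+\varepsilon_j(U')}{\kappa_j}\Big]\\
&\ge-4rA\,\phi-40r^2E[F\log(1/F)]\\
&\ge-\phi\,\{4rA+40r^2\log(1/\phi)\}.
\end{aligned}
$$

The second line uses Lemma A.3 and (A.5). The third uses the concavity of $x\log(1/x)$.

Thus $y=-\log\phi$ satisfies $y(0)=0$ and $y'\le4rA+40r^2y$. For $t\le1/(40r^2)$, it follows that

$$
y(t)\le4rA\,\frac{e^{40r^2t}-1}{40r^2}\le7rAt .
$$

By Jensen's inequality, $EF^r\ge\phi^r\ge\exp(-7r^2At)$. Since $7\times12800<C_0$, this is (3.2). Multiplying by the probability that $\mathcal I$ is dropped gives (3.3). □

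### *Proof of Corollary 3.1*

Admissibility gives $b_{\mathcal I}\le k\le\psi k$. With $t=t_r$, the right side of (3.3) is therefore at least $e^{-m}(t_r/\kappa)^m\ge1/\Lambda_r$.

For the second claim, write $p=p_{\setminus\mathcal I}$ and $\varphi=\min(p/\bar p,T)$. The Cauchy-Schwarz inequality gives $(\int\varphi p)^2\operatorname{eff}_2(\mathcal I,p_u)\le\int\varphi^2p_u$. Averaging over the proper fits,

$$
\Lambda_2^{-1}\Big(\int\varphi p\Big)^2\le\int\varphi^2\bar p\le\int\varphi p .
$$

Hence $\int\varphi p\le\Lambda_2$. Let $T\to\infty$. □

### *Proof of Corollary 3.2*

Take $r=2$, $\kappa_j=\kappa$ and $t=\eta^2/(256C_0\psi k)$. The right side of (3.2) is at least $1-\eta^2/8$. By Markov's inequality, the event $\{\operatorname{eff}_2(\mathcal I,p_U)\ge1-\eta^2/4\}$ has probability at least $(t/\kappa)^m/2$. On this event, the total variation distance from $p_{\setminus\mathcal I}$ to $p_U$ is at most $\frac12(1/\operatorname{eff}_2-1)^{1/2}<\eta/2$. The events for different members of the family are therefore disjoint, and there are at most $2(\kappa/t)^m$ members. □

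### *Proof of Theorem 4.1*

Let $D=\lfloor\kappa/63\rfloor$, and choose distinct unit vectors $a_1,\dots,a_D$ in $\mathbb R^2$. We first construct a block with three parameters $(z,v)\in\mathbb R^2\times\mathbb R$, restricted to $\|z\|<v<T$, where $T>1$.

Put $\eta_j=(v+a_j^Tz)/2>0$. Case $j$ has response zero and linear predictor $\log D+\eta_j$, so that

$$
\ell_j=\log(1+De^{\eta_j})=\log D+\eta_j+\delta_j,\qquad0<\delta_j\le1/D .
$$

Give the block the proper log-concave prior proportional to $\exp(\sum_j\eta_j-v)$. Up to a constant and a factor between $e^{-1}$ and $1$, the posterior kernel is $e^{-v}$ if no case is deleted. It is $\exp\{-(v-a_i^Tz)/2\}$ if case $i$ alone is deleted.

Choose $\xi>0$ so that the discs of radius $\xi$ about the $a_i$ are disjoint, and set

$$
A_0=\{v\le R\},\qquad A_i=\{v>R,\ \|z/v-a_i\|<\xi\}.
$$

With no deletion, the probability of $A_0$ tends to one as $R\to\infty$, uniformly in $T$.

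The kernel for deletion of case $i$ has infinite integral over the cone $\|z\|<v$, because it is constant in the direction $(a_i,1)$. Its integral outside $A_i$ is finite, because $\|z/v-a_i\|\ge\xi$ implies $v-a_i^Tz\ge v\xi^2/2$. For fixed $R$, the case-deleted probability of $A_i$ therefore tends to one as $T\to\infty$. Choose $R$, and then $T$, so that all these probabilities are at least $1-1/k$.

Take $k'=\lfloor k/3\rfloor$ independent blocks. Give any remaining coordinates uniform priors on $(0,1)$, and add cases with zero covariates to reach $n$. Let $\mathcal G$ consist of the groups that contain one case from each of $m$ different blocks. Since $k'\ge k/5$ and $D\ge\kappa/126$,

$$
|\mathcal G|=\binom{k'}mD^m\ge\Big(\frac{\kappa k}{630\,m}\Big)^m .
$$

At $(z,v)=(0,1)$, each block density is at least $e^{-2}$ times its supremum. A point with these coordinates in every block is therefore central. There, $1/L_j\le3D$ for every case. By Example 5.2 all cases are $\kappa$-regular, so every group in $\mathcal G$ is admissible.

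For $\mathcal I\in\mathcal G$, let $A_{\mathcal I}$ be the product of the corresponding sets $A_0$ or $A_i$ over the blocks. These products are disjoint, and $\int_{A_{\mathcal I}}p_{\setminus\mathcal I}\ge1-k'/k\ge2/3$. The Cauchy-Schwarz inequality gives

$$
\operatorname{eff}_2(\mathcal I,f)\le\frac94\int_{A_{\mathcal I}}f .
$$

Sum over $\mathcal G$. The last assertion of the theorem follows by taking expectations and using $\operatorname{eff}_r\le\operatorname{eff}_2$. □

### *Proof of Theorem 5.1*

Fix an admissible group, and let $e_a=\operatorname{eff}_3(\mathcal I,p_{U^{(a)}})$. These variables are independent, lie in $[0,1]$ and have mean at least $1/\Lambda_3$. By Chernoff's inequality,

$$
P\Big\{\sum_ae_a<N/(2\Lambda_3)\Big\}\le e^{-N/(8\Lambda_3)} .
$$

There are at most $(n+1)^m$ groups. With probability at least $1-\alpha$, every admissible group therefore has

$$
\sum_ac_a\ge N/(4\Lambda_3),\qquad c_a=\{e_a-1/(4\Lambda_3)\}_+ .
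$$

Condition on weight vectors with this property.

By the strong law, $\hat e_a\to e_a$ almost surely, including when the third moment is infinite. Fits with $e_a=0$ thus have $\hat c_a=0$ for all large $B$. If $e_a>0$, the central limit theorem for importance sampling [6] gives $\sqrt B(\hat g_a-\mu)\Rightarrow N(0,\sigma_a^2)$, where

$$
\sigma_a^2=\int w^*(g-\mu)^2p_{\setminus\mathcal I}\le\omega^2\Big(\int w^{*2}p_{\setminus\mathcal I}\Big)^{1/2}=\omega^2e_a^{-1/2}. \tag{A.7}
$$

The fits are sampled independently, so Slutsky's theorem gives the stated limit. Since $c_a\le e_a\le1$, its variance satisfies

$$
\sigma^2=\frac{N\sum_ac_a^2\sigma_a^2}{(\sum_ac_a)^2}\le\frac{N\omega^2}{\sum_ac_a}\le4\Lambda_3\omega^2 .\qquad\square
$$

### *Proof of Theorem 5.2*

Fix an admissible group. We may assume that $\omega>0$. Given that a fit drops the group, (3.2) shows that $\operatorname{eff}_3$ has mean at least $15/16$. It is thus at least $1/2$ with probability at least $7/8$.

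For such a fit, the calculation in (A.7) gives $Ew^{*2}\le\sqrt2$ and $E[w^{*2}(g-\mu)^2]\le\sqrt2\,\omega^2$. By Chebyshev's inequality, the sample mean of $w^*$ is below $1/2$ with probability at most $2/B$. Likewise, the sample mean of $w^*(g-\mu)$ exceeds $\epsilon\omega/2$ in absolute value with probability at most $6/(B\epsilon^2)$. These probabilities total at most $1/8$.

Call a fit *accurate* if it is proper and $|\hat g_a-\mu|\le\epsilon\omega$. A fit that drops the group is accurate with probability at least $3/4$. Let $X_a=1$ if fit $a$ drops the group and is accurate, $X_a=-1$ if it drops the group and is not, and $X_a=0$ otherwise. If $\sum_aX_a>0$, the median is defined and lies within $\epsilon\omega$ of $\mu$.

The group is dropped with probability $\beta\ge(t/\kappa)^m$. Hence

$$
P\Big(\sum_aX_a\le0\Big)\le\big(E3^{-X_1/2}\big)^N\le\{1-\beta(1-\sqrt3/2)\}^N\le e^{-N\beta/8}.
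$$

A union bound over the groups completes the proof. □
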